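# The Limits of Pairwise Decomposition in Sequential Testing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker observes a stream of weakly informative experiments about one of $m$ hypotheses, and chooses when to stop and which action to take. For $m=2$, Araman and Caldentey showed that in the diffusion limit she can discard all but two actions in advance and lose nothing. We determine how far this result extends. For $m\ge3$, no bounded number of actions suffices. The worst-case loss from keeping $s$ actions decays with a polynomial exponent $\alpha_m$ that depends only on $m$, and we identify it with an extremal exponent of harmonic measure. It lies strictly between $2/(m-1)$, the guarantee that ignores sequential sampling, and $2/(m-2)$, the rate suggested by smooth stopping boundaries. For three hypotheses we prove that $\alpha_3=2/t^*-1$, where $t^*$ solves $B(t)=3t/2-1$ and $B$ is the universal integral means spectrum of bounded conformal maps. In particular, $1.08\le\alpha_3<1.88$.

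*Keywords:* Sequential testing, optimal stopping, diffusion approximation, lower bounds, harmonic measure, integral means spectrum

## 1 Introduction

We study a decision maker (DM) who gathers evidence about an unknown parameter $\Theta$ and, at a time of her choosing, takes one action from a large finite set $\mathscr A$. Her reward is discounted and depends on both the action and $\Theta$. Suppose that she must commit to a shortlist of $s$ actions before seeing any evidence. How much does she lose?

The question arises whenever options are costly to keep open. A seller running a crowdvoting campaign, for example, may be able to keep only a few launch plans ready. It also arises in computation, since a small shortlist reduces a large stopping problem to small ones.

Araman and Caldentey (2022) answer the question for two hypotheses. Their Theorem 2 states that the value of the diffusion problem is the maximum of the values of its two-action subproblems. Thus $s=2$ entails no loss. They leave the case of more hypotheses open.

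With $m$ hypotheses there are two natural benchmarks. Reward vectors lie in $\mathbb R^m$, so polytope approximation gives a loss of $O(s^{-2/(m-1)})$ however information arrives. On the other hand, beliefs move continuously, so the DM stops on the boundary of a region of dimension $m-1$. Covering a smooth boundary gives a loss of $O(s^{-2/(m-2)})$. This second rate is the obvious generalization of the pairwise theorem, because for $m=2$ the boundary consists of two points.

We show that neither benchmark is the answer. First, the optimal exponent equals that of a problem about Brownian motion hitting small balls (Theorem 1). It does not depend on the prior, the discount rate or the signal strength. Second, for three hypotheses the exponent is given exactly by the universal integral means spectrum, whose evaluation is a classical open problem in complex analysis (Theorem 2). Third, the exponent lies strictly between the two benchmarks for every $m\ge3$ (Theorem 3). Optimal stopping therefore always improves the worst-case rate, but it saves less than one full dimension.

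## 2 Related Literature

The closest work is Araman and Caldentey (2022). Their decomposition reflects the special structure of one-dimensional stopping problems (Dayanik and Karatzas 2003). Tests of several hypotheses have been studied by Dayanik, Poor and Sezer (2008) and Ekström and Wang (2022), among others, with the set of decisions held fixed. The first benchmark above follows from Dudley (1974) and Bronshtein and Ivanov (1975). We are not aware of earlier rates for shortlists that account for optimal stopping.

Our methods come mostly from the theory of harmonic measure (Garnett and Marshall 2005). The change of measure in Section 3 and the use of payoffs tangent to a harmonic function follow Beibel and Lerche (1997). Lemma 1 is a standard estimate for obstacle problems (Caffarelli 1998). The merging of cubes in Proposition 1 is inspired by the domain modifications of Jones and Wolff (1988). One half of Theorem 3 adapts the recursion of Bourgain (1987). The lacunary example in Lemma 2 goes back to Makarov and Rohde (see Pommerenke 1992, Chapter 8).

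The universal spectrum is studied by Carleson and Jones (1992) and Makarov (1998). It concerns simply connected domains, whereas a continuation region may have many holes. Binder and Jones announced that holes do not increase the spectrum (see Beliaev and Smirnov 2005). We know of no published proof, so Proposition 4 proves the version we need. It uses the wringing deformation of Branner and Hubbard (1988) together with a maximum principle, as Binder, Makarov and Smirnov (2003) did for polynomial Julia sets.

Section 3 presents the model. Section 4 characterizes the exponent, Section 5 evaluates it, and Section 6 concludes. Proofs are in the Appendix.

## 3 Model Description

### 3.1 The Experimentation Process

There are $m=d+1\ge3$ hypotheses, with a strictly positive prior $\delta=(\delta_0,\dots,\delta_d)$. As in Section 4.3 of Araman and Caldentey (2022), the experiment is fixed. Under their scaling, the normalized outcome counts converge to a Brownian motion whose drift depends on the hypothesis. We take this limit as our model and identify each hypothesis with its drift. After projecting on the affine span of the drifts, the DM observes
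$$X_t=\Theta\,t+W_t,\qquad \Theta\in\{\theta_0,\dots,\theta_d\}\subset\mathbb R^d .$$

**Assumption 1** (Nondegeneracy). *The drifts $\theta_0,\dots,\theta_d$ are affinely independent.*

**Example 1** (Crowdvoting). In the noisy-preferences model of Araman and Caldentey, display two prototypes and the no-vote option. With three hypotheses, Assumption 1 holds exactly when the three utility pairs $(u_1(\theta),u_2(\theta))$ are not collinear. ◇

A common translation of the drifts does not change the information, so we may assume that $|\theta_i|=R$ for all $i$. The posterior at time $t$ is then $p(X_t)$, where
$$p_i(x):=\frac{\delta_ie^{\langle\theta_i,x\rangle}}{Z(x)},\qquad Z(x):=\sum_i\delta_ie^{\langle\theta_i,x\rangle}.$$
The map $p$ is a diffeomorphism from $\mathbb R^d$ onto the open simplex.

Let $r>0$ be the discount rate and put $\lambda:=r+R^2/2$. Write $\mathbb E$ for the DM's expectation and $E_x$ for that of a standard Brownian motion started at $x$. For a stopping time $\sigma$ and a bounded $\mathcal F_\sigma$-measurable $Y$, Girsanov's theorem gives
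$$\mathbb E\big[e^{-r\sigma}Y;\sigma<\infty\big]=E_0\big[e^{-\lambda\sigma}Z(X_\sigma)Y;\sigma<\infty\big].\tag{1}$$
The same identity holds from any state $x$, with the factor $Z(X_\sigma)/Z(x)$.

### 3.2 The Optimization Problem

Action $a$ earns $\mathcal R(a,\Theta)\in[-1,1]$, and never stopping earns zero. The value of a shortlist $S\subseteq\mathscr A$ is
$$\Pi_S(\delta):=\sup_\tau\ \mathbb E\Big[e^{-r\tau}\max_{a\in S}\sum_ip_i(X_\tau)\mathcal R(a,\theta_i)\Big].$$
The DM may adapt her stopping rule to the shortlist. The worst-case loss and its exponent are
$$L(s):=\sup_{\mathscr A,\mathcal R}\ \min_{|S|\le s}\big\{\Pi_{\mathscr A}(\delta)-\Pi_S(\delta)\big\},\qquad \alpha_m:=\sup\{\alpha: L(s)=O(s^{-\alpha})\},$$
where $\mathscr A$ ranges over finite sets. For two hypotheses, the pairwise theorem says that $L(2)=0$.

### 3.3 On the Smoothness of the Value Function

Let $\mathcal V$ be the span of the functions $e^{\langle\theta_i,x\rangle}$. Each action corresponds to an element
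$$\varphi_a(x):=\sum_i\delta_i\mathcal R(a,\theta_i)e^{\langle\theta_i,x\rangle}$$
of $\mathcal V$. Define $v(x):=Z(x)\Pi_{\mathscr A}(p(x))$. The payoff of every policy is linear in the prior, so $v$ is a continuous supremum of elements of $\mathcal V$, and $0\le v\le Z$.

We ignore the trivial case $v\equiv0$. The intervention region is then the closed set $\mathcal I:=\{v=\max_a\varphi_a\}$. We use two standard facts (Peskir and Shiryaev 2006). The process $e^{-\lambda t}v(X_t)$ is an $E_x$-supermartingale, and
$$\Pi_{\mathscr A}(\delta)=\mathbb E\big[e^{-r\sigma}\Pi_{\mathscr A}(p(X_\sigma))\big]\tag{2}$$
for every stopping time $\sigma$ that does not exceed the hitting time of $\mathcal I$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on the drifts, the prior, $r$ and fixed exponents, but never on the action set.

**Lemma 1** (Quadratic Contact). *If $y\in\mathcal I$ and $\varphi_a(y)=v(y)$, then*
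$$0\le v(x)-\varphi_a(x)\le C|x-y|^2Z(x)\qquad\text{for }|x-y|\le\sqrt d .$$

One action can therefore serve a ball of radius $\rho$ at a loss of order $\rho^2$.

## 4 The Shortlist Exponent

### 4.1 Target Systems

**Definition 1** (Target System). *A target system in $\mathbb R^d$ consists of $N$ closed balls of a common radius $\rho\le1/4$, whose centers lie in the closed unit ball and are at least $4\rho$ apart. Run a standard Brownian motion from $0$, killed on the sphere of radius $2$. Let $\omega_i$ be the probability that the first ball it hits is ball $i$, and let $w:=\min_i\omega_i$. Define*
$$q_d:=\inf\Big\{q>0:\ \sup N\,(w\rho^2)^q<\infty\Big\},$$
*where the supremum is over all target systems.*

The quantity $w\rho^2$ is what an action placed at one target is worth. The exponent $q_d$ measures how many actions can be that valuable at once.

The two benchmarks are visible here. Since $Nw\le1$ and $N\le C\rho^{-d}$, we have $q_d\le d/(d+2)$. Targets spread evenly over a sphere give $q_d\ge(d-1)/(d+1)$. On the line, at most two targets can be hit first, which corresponds to the pairwise theorem.

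### 4.2 A Shortlisting Policy

The DM covers $\mathcal I$ by dyadic cubes, keeps one action per cube, and stops on entering a cube. She uses large cubes where she is unlikely to stop and small cubes elsewhere.

**Proposition 1.** *If $q_d<q<1$, then $L(s)=O(s^{1-1/q})$.*

### 4.3 A Matching Lower Bound

Conversely, every target system can be turned into a decision problem in which each target needs its own action. Passing through a target without stopping must be costly, so we make the value function strictly superharmonic there.

**Proposition 2.** *If $0<q<q_d$, then $L(s)\ge c\,s^{1-1/q}/\log^2s$ for infinitely many $s$.*

The two propositions give our first main result.

**Theorem 1.** *For every $m\ge3$, every positive prior, every $r>0$ and all drifts satisfying Assumption 1,*
$$\alpha_m=\frac1{q_{m-1}}-1 .$$
*In particular, $L(s)>0$ for every $s$.*

## 5 The Value of the Exponent

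### 5.1 Special Case: Three Hypotheses

Let $\mathbb D$ be the unit disc. The universal integral means spectrum is
$$B(t):=\limsup_{\ell\downarrow0}\frac{\log\sup_f\int_0^{2\pi}|f'((1-\ell)e^{i\vartheta})|^t\,d\vartheta}{\log(1/\ell)},$$
where $f$ ranges over univalent maps $\mathbb D\to\mathbb D$ with $f(0)=0$.

The function $B$ is convex and $B(0)=0$. The bound on the area of $f(\mathbb D)$ gives $0\le B(t)\le t/2$ on $[0,2]$. Hence the equation
$$B(t)=\tfrac32t-1\tag{3}$$
has a unique root $t^*$ in $[0,2]$, and $t^*\in[2/3,1]$. The left side of (3) is larger before $t^*$ and smaller after it.

**Proposition 3.** $q_2\ge t^*/2$.

**Proposition 4.** $q_2\le t^*/2$.

Proposition 3 places targets along the image of a circle under a nearly extremal conformal map. Proposition 4 deforms an arbitrary target system into a connected set while preserving its harmonic measure.

**Theorem 2.** *With three hypotheses, $\alpha_3=2/t^*-1$.*

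Bounds on $B$ now become bounds on shortlists. Let $I_0(t)=1+t^2/4+t^4/64+\cdots$ be the modified Bessel function, and put $b(t):=\log I_0(t)/\log16$.

**Lemma 2.** *The function defined by $f(0)=0$ and $f'(z)=\exp\big(\sum_{j\ge0}z^{16^j}\big)$ is bounded and univalent in $\mathbb D$. For each $t>0$,*
$$\int_0^{2\pi}|f'((1-\ell)e^{i\vartheta})|^t\,d\vartheta\ge c\,\ell^{-b(t)} .$$

**Corollary 1.** $1.08\le\alpha_3<1.88$.

**Remark 1.** Kraetzer (1996) conjectured the value $B(t)=t^2/4$ for $|t|\le2$. If this value is correct at $t=3-\sqrt5$, then $\alpha_3$ is the golden ratio $(1+\sqrt5)/2$. None of our results depends on that conjecture. ◇

### 5.2 General Case

**Theorem 3.** *For every $m\ge3$,*
$$\frac2{m-1}<\alpha_m<\frac2{m-2}.$$

## 6 Conclusion

The pairwise decomposition of Araman and Caldentey has no exact extension to three or more hypotheses, and the natural approximate extension also fails. The correct rate is governed by the fine structure of harmonic measure. With three hypotheses, finding its numerical value is equivalent to solving (3).

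Our results have three limits. They concern the diffusion model with one nondegenerate experiment, so the upper bound on the loss does not cover adaptive choice among experiments. The lower bound holds along a sequence of shortlist sizes, and its rewards are not restricted to multinomial logit revenues. Finally, for $m\ge4$ we know no expression for $\alpha_m$ beyond Theorem 1.

## Appendix: Proofs

We write $D(x,u)$ for the ball with center $x$ and radius $u$. Besides Harnack's inequality and Koebe's theorems, we use the following published results.

- **Beurling's estimate** (Garnett and Marshall 2005, Chapter III). Suppose a planar continuum meets $\partial D(z,U)$ and comes within distance $u$ of $z$. Brownian motion from $z$ reaches that circle before the continuum with probability at most $C\sqrt{u/U}$.
- **Ahlfors and Bers (1960).** Let $\mu_\zeta$ depend holomorphically on $\zeta$, with $\|\mu_\zeta\|_\infty<1$. There is a unique quasiconformal map $F_\zeta$ with Beltrami coefficient $\mu_\zeta$ that fixes $0,1,\infty$, and $F_\zeta(z)$ is holomorphic in $\zeta$.
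- **Becker (1972).** If $f$ is holomorphic in $\mathbb D$, $f'\ne0$ and $(1-|z|^2)|zf''/f'|\le1$, then $f$ is univalent.
- **Hedenmalm and Shimorin (2005).** $B(1)\le0.46$. This is used only for the number $1.08$.

### Proof of Lemma 1

Every $\varphi\in\mathcal V$ satisfies $\Delta\varphi=R^2\varphi$, so $(\varphi-\varphi_a)^+$ is subharmonic. The function $u:=v-\varphi_a$ is a continuous supremum of such functions. It is therefore nonnegative and subharmonic.

Put $\varrho=2|x-y|$. Let $\sigma$ be the exit time from $D(y,\varrho)$, and let $M$ denote the mean over its boundary. Under $E_y$, the time $\sigma$ is independent of $X_\sigma$ and has mean $\varrho^2/d$. The supermartingale property and Jensen's inequality give
$$Mv\le v(y)/E_ye^{-\lambda\sigma}\le e^{\lambda\varrho^2/d}v(y).$$
The process $e^{-R^2t/2}\varphi_a(X_t)$ is a martingale and $\varphi_a(y)=v(y)\ge0$, so $M\varphi_a\ge v(y)$. Hence $Mu\le C\varrho^2Z(y)$. Poisson's formula gives $u(x)\le C\,Mu$, and $Z(y)\le CZ(x)$. □

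### Proof of Proposition 1

Fix $q'\in(q_d,q)$ and a small $\varepsilon>0$. Write $\sigma_K$ for the hitting time of a closed set $K$, and define
$$h(Q,K):=\mathbb E\big[e^{-r\sigma_Q};\ \sigma_Q\le\sigma_K\big].$$
This quantity decreases when $K$ grows. The drifts are bounded, so there is an integer $n\le C\log(1/\varepsilon)$ such that the exit time $\sigma_0$ from $[-n,n]^d$ satisfies $\mathbb Ee^{-r\sigma_0}\le\varepsilon$.

*Step 1: The cover.* Let $\varrho_0$ be the largest power of $1/2$ with $\varrho_0^2\le\varepsilon$. Start with the family $\mathcal C$ of closed dyadic cubes of side $\varrho_0$ in $[-n,n]^d$ that meet $\mathcal I$. At each stage, let $K$ be the union of the current family.

Suppose some $Q\in\mathcal C$ of side less than $1$ has a parent $\hat Q$ with
$$h(\hat Q,K)\,\mathrm{side}(\hat Q)^2\le\varepsilon .$$
Then replace all members contained in $\hat Q$ by $\hat Q$, and repeat. The procedure terminates. Since $K$ only grows, the final family satisfies
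$$h(Q,K)\,\mathrm{side}(Q)^2\le\varepsilon\qquad\text{for all }Q\in\mathcal C,\tag{A-1}$$
$$h(\hat Q,K)>\frac{\varepsilon}{4\,\mathrm{side}(Q)^2}\qquad\text{for all }Q\in\mathcal C\text{ of side less than }1.\tag{A-2}$$

*Step 2: The loss.* For each $Q\in\mathcal C$, keep an action that is optimal at some point of $Q\cap\mathcal I$. If $\sigma_K\le\sigma_0$, stop at $\sigma_K$ and take the action of the cube that was hit. Otherwise never stop. The time $\sigma_K\wedge\sigma_0$ does not exceed the hitting time of $\mathcal I$. By (2), Lemma 1 and (A-1), the loss is at most $C\varepsilon(|\mathcal C|+1)$.

*Step 3: The number of cubes.* Fix a side $\varrho\le1/2$ and a unit dyadic cube with center $z$. We claim that it contains at most $C\varepsilon^{-q'}$ members of $\mathcal C$ of side $\varrho$.

Keep a constant fraction $Q_1,Q_2,\dots$ of these members whose centers $y_i$ are at least $5\sqrt d\,\varrho$ apart. Let $D_i$ be the ball inscribed in $Q_i$, and let $K'=\bigcup_iD_i\subseteq K$. By monotonicity, (A-2) remains true with $K'$ in place of $K$. Let $u_i(x)$ be the probability that a standard Brownian motion from $x$ reaches $\hat Q_i$ no later than $K'$ and before leaving $D(z,2\sqrt d)$.

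Split the observed path into excursions. Each begins on entering $D(z,\sqrt d)$ and ends at the next exit from $D(z,2\sqrt d)$. The expected discounted number of excursions is at most $C$, because the drifts are bounded. During an excursion $Z$ changes by a bounded factor. By (1), an excursion from $x$ therefore contributes at most $Cu_i(x)$ to $h(\hat Q_i,K')$, apart from the discount accrued before it begins.

All excursions begin on $\partial D(z,\sqrt d)$, except possibly the first, which may begin at $0$. By Harnack's inequality, the values of $u_i$ on this sphere are comparable. Hence there is a single point $x$ with $|x-z|\le\sqrt d$ such that $u_i(x)\ge c\varepsilon/\varrho^2$ for at least half of the indices.

From any point of $\hat Q_i$, Brownian motion hits $D_i$ before leaving $D(y_i,4\sqrt d\,\varrho)$ with probability at least $c$. That ball meets no other $D_j$. Now retain the indices just found, move $x$ to the origin, and divide lengths by $2\sqrt d$. We obtain a target system with $w\rho^2\ge c\varepsilon$. The claim follows from $q'>q_d$.

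Summing over sides and unit cubes, and counting the members of side $1$ separately, gives
$$|\mathcal C|\le C\varepsilon^{-q'}\log^{d+1}(1/\varepsilon)\le\varepsilon^{-q}$$
for small $\varepsilon$. Take $\varepsilon=s^{-1/q}$. □

### Proof of Proposition 2

Since $q<q_d$, there are target systems with $N$ arbitrarily large and $w\rho^2\ge N^{-1/q}$. In particular, $\log(1/w)$ and $\log(1/\rho)$ are at most $C\log N$.

The exit time from $D(0,2)$ has an exponential tail. Shrink the system by a factor $\kappa=(C\log N)^{-1/2}$, with $C$ large. The new balls $D_i=D(y_i,\varrho)$ have radius $\varrho=\kappa\rho$. Each of them is hit first, by time $1$ and before leaving $D(0,2\kappa)$, with probability at least $w/2$.

*Step 1: A value function.* Choose $\beta>0$ so that
$$\xi:=\theta_0+\beta\sum_{i\ge1}(\theta_0-\theta_i)$$
satisfies $|\xi|^2=2\lambda$. This is possible because $|\theta_0|^2<2\lambda$ and the sum is nonzero.

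Let $\chi:\mathbb R^d\to[0,1]$ be a sum of rescaled copies of one smooth bump. We require that $\chi=1$ on each $D(y_i,\varrho/4)$ and that $\chi$ vanishes outside the balls $D(y_i,\varrho/2)$. Put
$$\Phi(x):=\int_0^\infty e^{-\lambda t}E_x\chi(X_t)\,dt\ \ge0 .$$
Then $(\lambda-\frac12\Delta)\Phi=\chi$, and both $\Phi$ and $\nabla\Phi$ are bounded by $C$. The Hessian of $E_x\chi(X_t)$ is at most $C\min\{\varrho^{-2},t^{-1}\}$, so that of $\Phi$ is at most $C\log(1/\varrho)$. With $\eta=c/\log(1/\varrho)$, define
$$v^*(x):=e^{\langle\xi,x\rangle}+\eta\,\Phi(x),\qquad\text{so that}\qquad(\lambda-\tfrac12\Delta)v^*=\eta\chi .$$

*Step 2: The actions.* For $|y|\le1$, let $\varphi_y\in\mathcal V$ have the same value and gradient as $v^*$ at $y$. By Assumption 1, it exists, is unique and has bounded coefficients. We claim that, if the constant in $\eta$ is small,
$$v^*(x)-\varphi_y(x)\ge c\min\{|x-y|^2,1\}\,Z(x)\qquad\text{for all }x.\tag{A-3}$$

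As a function of the belief, $e^{\langle\xi,x\rangle}/Z(x)$ is a positive multiple of $p_0\prod_{i\ge1}(p_i/p_0)^{-\beta}$. This is the perspective of a function with positive definite Hessian, so its Hessian on the open simplex is positive definite. Elements of $\mathcal V$ divided by $Z$ are exactly the affine functions of the belief. Thus (A-3) holds when $\eta=0$, uniformly for $|y|\le1$.

The perturbation lowers the left side of (A-3) by at most $C\eta\log(1/\varrho)|x-y|^2Z(x)$ when $|x-y|\le1$, by Taylor's theorem. Elsewhere it lowers it by at most $C\eta Z(x)$, since $\Phi\ge0$. This proves (A-3).

Let $F$ be the union of the unit sphere and the closed balls $D(y_i,\varrho/2)$. Take as actions the functions $\varphi_y$, with $y$ in a finite $\nu$-net of $F$. Dividing by a constant puts all rewards in $[-1,1]$, and we suppress this constant. Since $\chi=0$ off $F$, stopping on $F$ gives
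$$\Pi_{\mathscr A}(\delta)\ge v^*(0)-C\nu^2.\tag{A-4}$$

*Step 3: Any shortlist.* Let $|S|\le N/2$ and $g:=\max_{y\in S}\varphi_y$. The process
$$e^{-\lambda t}v^*(X_t)+\eta\int_0^te^{-\lambda u}\chi(X_u)\,du$$
is a nonnegative local martingale. Hence, for every stopping time $\tau$,
$$v^*(0)-E_0\big[e^{-\lambda\tau}g(X_\tau)\big]\ge E_0\Big[e^{-\lambda\tau}(v^*-g)(X_\tau)+\eta\int_0^\tau e^{-\lambda u}\chi(X_u)\,du\Big].\tag{A-5}$$
Terms evaluated at $X_\tau$ are zero when $\tau=\infty$. Both terms on the right are nonnegative.

At least $N/2$ balls contain no point of $S$. Consider the following event:

- The first ball hit is one of these, say $D_i$, and it is hit by time $1$ and before leaving $D(0,2\kappa)$.
- During the next $2\varrho^2$ units of time, the path stays in $D(y_i,2\varrho)$ and spends at least $\varrho^2$ units in $D(y_i,\varrho/4)$.

By the strong Markov property and scaling, this event has probability at least $cNw$. On it, the path stays at distance at least $\varrho/2$ from $S$ until the end of the second period.

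If $\tau$ occurs by then, the first term in (A-5) is at least $c\varrho^2$ by (A-3). Otherwise the second term is at least $c\eta\varrho^2$. By (1),
$$v^*(0)-\Pi_S(\delta)\ge c\,\eta\,\varrho^2Nw\ge c\,N^{1-1/q}/\log^2N .$$
Choose $\nu$ small in (A-4), and take $s=\lfloor N/2\rfloor$. □

### Proof of Proposition 3

Let $0<t<t^*$ and $q=t/2$. There are $\eta>0$, arbitrarily small $\ell$, and univalent maps $f:\mathbb D\to\mathbb D$ fixing $0$ such that
$$\int_0^{2\pi}|f'((1-\ell)e^{i\vartheta})|^t\,d\vartheta\ge\ell^{1-3q-\eta}.$$
Place equally spaced points $z_j$ on the circle $|z|=1-\ell$, with consecutive distances between $\ell$ and $2\ell$. Put $\Delta_j:=\ell|f'(z_j)|\le1$. Koebe's distortion theorem gives
$$\sum_j(\ell\Delta_j^2)^q\ge c\,\ell^{-\eta}.$$
The terms with $\Delta_j\le\ell^{1/t}$ contribute at most $C$. The others fall into $O(\log(1/\ell))$ dyadic classes. Hence some class $J=\{j:\varrho\le\Delta_j<2\varrho\}$ satisfies $|J|(\ell\varrho^2)^q\ge\ell^{-\eta/2}$ when $\ell$ is small.

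Take as targets the discs of radius $\rho=\varrho/32$ about $f(z_j)$, for $j\in J$. By Koebe's one-quarter theorem, their doubles lie in the disjoint sets $f(D(z_j,\ell/4))$. The preimage of target $j$ contains $D(z_j,c\ell)$.

Brownian motion in $\mathbb D$ first meets the circle $|z|=1-2\ell$ on the arc of length $\ell$ nearest to $z_j$ with probability at least $c\ell$. From there, with probability at least $c$, it reaches $D(z_j,c\ell)$ before leaving $\mathbb D$ or meeting another disc $D(z_k,\ell/4)$. By conformal invariance, $w\ge c\ell$. Thus $N(w\rho^2)^q$ is unbounded, and $q\le q_2$. □

### Proof of Proposition 4

Let $t^*/2<q<1$, so that $B(2q)<3q-1$. We show that every planar target system with $w>0$ satisfies
$$N(w\rho^2)^q\le C\log(1/\rho)\log^3(2/w).\tag{A-6}$$
The logarithms are absorbed by any increase in $q$, so this proves the proposition.

*Step 1: Connected sets.* Let $K'$ be a continuum with connected complement and logarithmic capacity in $[1,2]$. Let $\Gamma'$ be its Green function with pole at infinity. For each fixed $A>0$,
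$$\int_{\{0<\Gamma'<A\}}\Gamma'(z)^q\,\mathrm{dist}(z,K')^{2q-2}\,dz\le C,\tag{A-7}$$
where $dz$ denotes area.

To see this, note that the definition of $B$ bounds $\int_{\mathbb D}(1-|z|)^{3q-2}|f'|^{2q}\,dz$ uniformly over univalent maps with a given bound. Let $\psi$ be the Riemann map from $\{|z|>1\}$ onto the complement of $K'$, fixing infinity. By Koebe's theorems, the integral in (A-7) is comparable to
$$\int_{1<|z|<e^A}(|z|-1)^{3q-2}|\psi'(z)|^{2q}\,dz .$$
Up to an additive constant, $\psi$ is uniformly bounded on $1<|z|<2e^A$. Compose it with conformal maps from $\mathbb D$ onto four rotated halves of this annulus. These fixed maps extend analytically across the middle parts of the inner arcs. The bound for $\mathbb D$ therefore gives (A-7).

*Step 2: Normalization.* Discard the boundedly many targets with centers in $D(0,10\rho)$. If none remain, (A-6) is trivial. Among the rest, keep $N'\ge cN/\log(1/\rho)$ whose centers have modulus in a common interval $[\varrho,2\varrho]$, with $10\rho\le\varrho\le1$. Remove the killing.

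Each retained circle has harmonic measure at least $w$ from $0$. It is surrounded by an empty annulus of fixed modulus. By Harnack's inequality and the maximum principle, harmonic measure on it is comparable to a multiple of arc length.

Apply the map $z\mapsto\varrho/z$. We obtain disjoint closed discs $D_i\subset D(0,2)$ with marked points $y_i$, the images of the centers. The conformal radius of $D_i$ at $y_i$ is at least $\rho/4$. Let $K=\bigcup_iD_i$, and let $\Gamma$ and $\omega$ be its Green function and harmonic measure with pole at infinity. Then
$$\omega|_{\partial D_i}\ \ge\ cw\times\text{(harmonic measure of $D_i$ at $y_i$)}.\tag{A-8}$$

*Step 3: Deformation.* For $\operatorname{Re}\zeta>0$, define
$$\mu_\zeta:=\frac{\zeta-1}{\zeta+1}\cdot\frac{\partial_{\bar z}\Gamma}{\partial_z\Gamma}\quad\text{almost everywhere off }K,\qquad \mu_\zeta:=0\quad\text{on }K.$$
Let $F_\zeta$ be the Ahlfors–Bers map and $K_\zeta:=F_\zeta(K)$. Then $F_1$ is the identity, and every $F_\zeta$ is conformal inside each $D_i$.

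If $\Gamma^*$ is a local harmonic conjugate of $\Gamma$, then $\zeta\Gamma+i\Gamma^*$ has Beltrami coefficient $\mu_\zeta$. Hence $(\zeta\Gamma+i\Gamma^*)\circ F_\zeta^{-1}$ is locally holomorphic. Its real part is
$$\Gamma_\zeta:=(\operatorname{Re}\zeta)\,\Gamma\circ F_\zeta^{-1},$$
and along each level curve its imaginary part has the same increments as $\Gamma^*\circ F_\zeta^{-1}$.

Thus $\Gamma_\zeta$ is positive and harmonic off $K_\zeta$, vanishes on $K_\zeta$, and has flux $2\pi$ around infinity. It is the Green function of $K_\zeta$. Moreover, $F_\zeta$ preserves the flux measure on level curves. Letting the level tend to zero shows that it carries $\omega$ to the harmonic measure of $K_\zeta$.

Harmonic measure at infinity is the equilibrium measure, so
$$\log\operatorname{cap}K_\zeta=\iint\log|F_\zeta(x)-F_\zeta(y)|\,d\omega(x)\,d\omega(y).$$
The integrand is harmonic in $\zeta$. The maps $F_\zeta$ and their inverses are Hölder continuous on compact sets, locally uniformly in $\zeta$. By dominated convergence, the integral is harmonic as well.

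Let $r_i(\zeta)$ be the conformal radius of $F_\zeta(D_i)$ at $F_\zeta(y_i)$, divided by $\operatorname{cap}K_\zeta$. The derivative $F_\zeta'(y_i)$ is holomorphic in $\zeta$ and nonzero, so $\log r_i(\zeta)$ is harmonic. Koebe's theorem gives $r_i(\zeta)\le4$. Also $r_i(1)\ge\rho/8$, since $\operatorname{cap}K\le2$.

It follows that $\sum_ir_i(\zeta)^{2q}$ is bounded and subharmonic in the right half-plane. By the Phragmén–Lindelöf principle, for every $\eta\in(0,1)$ there is a $\zeta$ with $\operatorname{Re}\zeta=\eta$ and
$$\sum_ir_i(\zeta)^{2q}\ge\tfrac12N'(\rho/8)^{2q}.\tag{A-9}$$

*Step 4: Passing to a connected set.* Fix such a $\zeta$ and rescale so that $\operatorname{cap}K_\zeta=1$. Write $x_i$ for the image of $y_i$ and $r_i$ for $r_i(\zeta)$. The discs $D(x_i,r_i/4)$ are disjoint.

By Beurling's estimate, there is an absolute constant $C_1$ such that Brownian motion from $x_i$ leaves $F_\zeta(D_i)$ inside $D(x_i,C_1r_i)$ with probability at least $1/2$. By (A-8), that disc has harmonic measure at least $cw$ for $K_\zeta$. Extend $\Gamma_\zeta$ by zero on $K_\zeta$. Jensen's formula then gives
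$$\max_{D(x_i,2C_1r_i)}\Gamma_\zeta\ge c_1w,$$
where $c_1$ does not depend on $\zeta$.

Put $a:=\eta\max_{|z|\le2}\Gamma$, and choose $\eta$ so small that $a\le\min\{c_1w/2,\log2\}$. The set $\{\Gamma\le\max_{|z|\le2}\Gamma\}$ is connected, because it contains $D(0,2)$ and each of its components meets $K$. Its image $K':=\{\Gamma_\zeta\le a\}$ is therefore a continuum. It has Green function $\Gamma'=(\Gamma_\zeta-a)^+$ and capacity $e^a\in[1,2]$, so Step 1 applies.

*Step 5: Counting.* Fix $i$ and let $M(u):=\max_{D(x_i,u)}\Gamma'$. Then $M(2C_1r_i)\ge c_1w/2$ and $M(4C_1r_i)\le C$.

Divide $[2C_1r_i,4C_1r_i]$ into $n=\lceil C\log(2/w)\rceil$ steps of equal length $\Delta$. If this constant $C$ is large, then $\Delta<1/2$ and some step satisfies $M(u+\Delta)\le2M(u)$. Let $z_i$ attain $M(u)$. Then $\Gamma'\le2\Gamma'(z_i)$ on $D(z_i,\Delta)$, and $K'$ is too large to fit in this disc. Beurling's estimate gives $\mathrm{dist}(z_i,K')\ge c\Delta$. Therefore
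$$cw\le\Gamma'(z_i)\le C,\qquad c\,r_i/n\le\mathrm{dist}(z_i,K')\le|z_i-x_i|\le Cr_i .$$

By Harnack's inequality, the disc $E_i:=D(z_i,\mathrm{dist}(z_i,K')/2)$ contributes at least $c(wr_i^2/n^2)^q$ to the integral in (A-7).

If $z\in E_i$, then $|z-x_i|\le Cr_i$, and $r_i$ lies between $c\,\mathrm{dist}(z,K')$ and $Cn\,\mathrm{dist}(z,K')$. The discs $D(x_i,r_i/4)$ are disjoint, so each dyadic range of $r_i$ accounts for boundedly many such indices. Hence every point belongs to at most $Cn$ of the $E_i$. Now (A-7) gives
$$w^q\sum_ir_i^{2q}\le Cn^3 .$$
Together with (A-9), this proves (A-6). □

### Proof of Lemma 2

Write $|z|=e^{-x}$. Then
$$(1-|z|^2)\,|zf''/f'|\le2\sum_{j\in\mathbb Z}u_je^{-u_j},\qquad u_j:=16^jx .$$
Shift the index so that $u:=u_0\in[3/8,6)$. The terms with $j\ge1$ sum to less than $0.015$, and those with $j\le-1$ sum to at most $u/15$.

Moreover, $ue^{-u}+u/15<0.47$. For $u\le3/2$ it is at most $1/e+1/10$. On $[3/2,2]$ it is at most $\frac32e^{-3/2}+\frac2{15}$. On $[2,6]$ it is convex, with endpoint values below $0.42$. Thus Becker's criterion applies.

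We also have
$$\big|\log|f'(z)|\big|\le\frac1{\log16}\log\frac1{1-|z|}+C.\tag{A-10}$$
Since $\log16>1$, the function $f$ is bounded.

Finally, $|f'((1-\ell)e^{i\vartheta})|^t$ is the product of the functions $\exp\big(t(1-\ell)^{16^j}\cos16^j\vartheta\big)$. Each has nonnegative Fourier coefficients. The mean of the product is therefore at least the product of the means, which is
$$\prod_{j\ge0}I_0\big(t(1-\ell)^{16^j}\big)\ge c\,\ell^{-b(t)} .\qquad\square$$

### Proof of Corollary 1

At $t=25/36$ we have $I_0(t)>1.124$, so
$$B(t)\ge b(t)>0.042>\tfrac1{24}=\tfrac32t-1 .$$
Hence $t^*>25/36$ and $\alpha_3<1.88$. By convexity, $B(t)\le0.46\,t$ on $[0,1]$. Hence $t^*\le1/1.04$ and $\alpha_3\ge1.08$. □

### Proof of Theorem 3

By Theorem 1, we must show that $(d-1)/(d+1)<q_d<d/(d+2)$.

*The first inequality.* For $d=2$ this follows from Corollary 1. Let $d\ge3$, and scale the map of Lemma 2 into $\mathbb D$. Use the notation $\ell,z_j,\Delta_j,J,\varrho,\rho$ of the proof of Proposition 3. By (A-10), $\ell^2\le\Delta_j\le\ell^{1/2}$ for small $\ell$.

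Put $T=C\log(1/\ell)$. Place balls of radius $\rho$ at the points $(f(z_j),u)$, where $j\in J$, $u\in4\rho\mathbb Z^{d-2}$ and $|u|\le T^{-1/2}$.

Let $\sigma$ be the time at which the planar component reaches the image of $|z|=1-2\ell$. If the constant in $T$ is large, then $\sigma\in[1/T,T]$ except with probability $\ell^2$. So the planar component reaches the image of the arc nearest $z_j$, at such a time, with probability at least $c\ell$.

The other components are independent of the planar one. With probability at least $c\rho^{d-2}T^{-(d-2)/2}$, they end within $\rho$ of $u$ and stay within distance $C\sqrt T$ of the origin. From there the path hits the ball at $(f(z_j),u)$ first with probability at least $c$, by following a bounded chain of balls with radii of order $\rho$.

Shrinking by a factor $C\sqrt T$ gives a target system for which
$$N(w\rho^2)^q\ge T^{-C}\,|J|\,\ell^q\varrho^{\,t},\qquad t:=dq-d+2 .$$
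For $t>0$, Lemma 2 gives $\sum_j\ell^q\Delta_j^t\ge c\,\ell^{q+t-1-b(t)}$, and some class $J$ carries a fraction $c/T$ of this sum.

At $q=(d-1)/(d+1)$ we have $t=2/(d+1)$, so $q+t-1=0<b(t)$. The exponent of $\ell$ remains negative for slightly larger $q$. Hence $q_d>(d-1)/(d+1)$.

*The second inequality.* If $w\le\rho^{d+1}$, then $N(w\rho^2)^q$ is bounded for $q\ge d/(d+3)$. Otherwise we show that $N\le C\rho^{-d+\eta/2}$ for some $\eta=\eta(d)>0$. Since $N(w\rho^2)^q\le N^{1-q}\rho^{2q}$, this suffices.

Use half-open dyadic cubes of side at least $\rho$, and let $\omega(Q)$ be the sum of the $\omega_i$ over the centers in $Q$. Call $Q$ *thin* if its centers can be covered by such subcubes with
$$\sum\mathrm{side}^{d-1}\le\tfrac12\,\mathrm{side}(Q)^{d-1}.$$

Suppose $Q$ has side $u$ and is not thin. The dyadic Frostman construction puts mass at least $u^{d-1}/2$ on its centers, with mass at most $\mathrm{side}^{d-1}$ in each subcube. Spread each mass uniformly over its target. The resulting measure gives mass at most $C\varrho^{d-1}$ to every ball of radius $\varrho$.

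Consider its Green potential in the ball of radius $4\sqrt d\,u$ concentric with $Q$. The potential is at most $Cu$ everywhere and at least $cu$ on $Q$. By optional stopping, Brownian motion from any point of $Q$ hits a target before leaving this ball with probability at least $c_0=c_0(d)>0$.

Fix a large power of two $M$. Put $\kappa=\eta/(2d+2)$ and
$$\Psi(Q):=\omega(Q)^\kappa\,\mathrm{side}(Q)^{d-\eta}.$$
Let $Q$ have side between $M\rho$ and $1/(4\sqrt d)$, and suppose it contains a center. Divide it into $M^d$ children. We claim that its centers can be covered by smaller cubes of total $\Psi$ at most $\Psi(Q)$.

If some child is thin, use its cover together with the other children. The total is at most $M^\eta(1-M^{-d}/2)\Psi(Q)$.

If no child is thin, take $n\ge cM$ nested cube surfaces between $\partial Q$ and the concentric cube of half the side. Space them $10\sqrt d$ child widths apart, and at least that far from both boundaries. The origin is a vertex of the grid, so the path starts outside all of these surfaces.

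Let $a_j$ be the probability of reaching the $j$th surface before hitting a target or being killed. Then $a_{j+1}\le(1-c_0)a_j$ and $\omega(Q)\ge c_0a_1$. For large $M$, the middle cube therefore has mass at most $a_n\le e^{-cM}\omega(Q)$. It contains a fraction $2^{-d}$ of the children. Using all the children gives a total of at most
$$M^\eta\big(1-2^{-d}(1-e^{-c\kappa M})\big)\Psi(Q).$$

Choose $M$ so large that $cM\ge2^{d+2}(d+1)\log M$. Then choose $\eta$ so small that $c\kappa M\le1$ and $M^\eta(1-M^{-d}/2)\le1$. Both factors are now at most $1$, which proves the claim.

We may assume that $\rho$ is small. Start from boundedly many cubes covering the unit ball, discard those without centers, and iterate until all sides are below $M\rho$. Each final cube contains at most $C$ centers and has $\Psi\ge w^\kappa\rho^{d-\eta}\ge\rho^{d-\eta/2}$. The total of $\Psi$ is at most $C$. Hence $N\le C\rho^{-d+\eta/2}$. □
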